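# Shattering at the Spinodal in Equimolar Liquids with Gaussian Random Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A liquid with random interactions is the standard null model for the cytoplasm. Random matrix theory gives its spinodal, but the states it forms beyond the spinodal are known mainly from simulations. How many phases must these states contain, and how many such states are there? We study a Flory–Huggins mixture of $N$ equimolar solutes in an inert solvent, with independent centered Gaussian affinities between distinct solutes and no interfacial energy. Our results hold with probability tending to one as $N\to\infty$. Across a window of vanishing relative width around the spinodal, the least number of phases in a metastable state jumps from one to $(\frac12+o(1))N\log\log N/\log N$. It keeps this value at all stronger couplings. In every metastable state beyond the window, nearly all the solute is condensed into groups of at most $(2+o(1))\log N/\log\log N$ components. In the same regime, for $1\le\kappa<2$, the number of macroscopically different metastable states with at most $N\log\log N/(\kappa\log N)$ phases is $N^{(2-\kappa)N/4}$, to leading order in the exponent. Beyond its spinodal, this null model therefore cannot form a few phases that each contain many components.

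## I. Introduction

The cytoplasm contains thousands of molecular species. It demixes into a modest number of condensates, some of which contain hundreds of species. To decide whether this organization needs an explanation, one has to know what a liquid does when its interactions have no structure. Sear and Cuesta [1] proposed to model such a liquid by drawing its pair interactions at random.

Random matrix theory locates the spinodal of this model [1–3]. The states that form once the homogeneous mixture is unstable are much less well understood. Their phases have been counted in simulations [4–7], which also show multistability and slow relaxation [7,8]. Reference [7] lists the number of stable states as an open question.

Marcato, Braz Teixeira, Neri and Sartori [9] recently characterized metastable phase separation. Apart from marginal cases, a stationary state is metastable exactly when each of its phases is locally stable. They applied this criterion to designed interactions. Here we apply it to random ones. It lets us reason about all metastable states at once, whichever of them the dynamics selects.

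We find that the random mixture shatters at its spinodal. One might expect a slightly unstable mixture to expel a small excess of solute into a few new phases. Instead, almost all the solute condenses, and it does so into an almost extensive number of phases. We determine the least possible number of phases, including its leading constant, and we count the states whose number of phases is within a factor two of it.

Section II defines the model. Sections III and IV give the results on the number of phases and the number of states. Section V compares them with equilibrium and with linear stability, and Section VI discusses earlier work. The longer proofs are in the appendices.

## II. Thermodynamics of random mixtures

### A. Definition of the model

A composition is a probability vector $x=(x_0,\dots,x_N)$ of volume fractions, where $0$ labels the solvent. In thermal units, the free energy density is

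$$f(x)=\sum_{i=0}^N x_i\log x_i-\tfrac12\,x\cdot Jx,\qquad J=\sigma G. \tag{1}$$

The matrix $G$ is symmetric, and its entries $G_{ij}$ with $1\le i<j\le N$ are independent standard Gaussians. Its diagonal and its solvent row vanish.

A *state* consists of $P$ distinct phases $x^c$ with volumes $w_c>0$, such that

$$\sum_c w_c=1,\qquad \sum_c w_cx^c=\bar x=(1-\phi,\ \phi/N,\dots,\phi/N). \tag{2}$$

Its free energy is $\sum_cw_cf(x^c)$. The total solute fraction $\phi\in(0,1)$ is fixed. We write

$$L=\log N,\qquad \ell=\log\log N,\qquad \omega=L^{-3/4},\qquad \sigma_{\rm sp}=\frac{\sqrt N}{2\phi}.$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$.

### B. Stationarity and stability conditions

A state is stationary if all its phases have the same exchange chemical potentials $\bar\mu_i=\log(x_i/x_0)-(Jx)_i$ and the same osmotic pressure $\Pi=-\log x_0-\frac12x\cdot Jx$. With $\nu_i=\bar\mu_i-\Pi$ and $\nu_0=-\Pi$, this reads

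$$\log x_i^c=(Jx^c)_i-\tfrac12\,x^c\cdot Jx^c+\nu_i\qquad\text{for all } i,c. \tag{3}$$

Local stability of a phase $x$ requires

$$\sum_{i=0}^N\frac{v_i^2}{x_i}\ \ge\ v\cdot Jv\qquad\text{whenever }\sum_{i=0}^Nv_i=0. \tag{4}$$

Following Ref. [9], we call a state *metastable* if it satisfies (3) and each of its phases satisfies (4) strictly for $v\neq0$.

Marginal cases do not affect our results. The restrictions that we prove use only the weak inequality (4). The states that we construct satisfy the strict one, and their phases are linearly independent, so they have no soft modes.

In solute coordinates, the Hessian of the homogeneous state is

$$(N/\phi)I+\mathbf 1\mathbf 1^{\top}/(1-\phi)-\sigma G. \tag{5}$$

W.h.p. the largest eigenvalue of $G$ is at most $2\sqrt N+L$. The homogeneous state is then metastable for all $\sigma\le(1-\omega)\sigma_{\rm sp}$.

## III. Number of phases beyond the spinodal

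The *core* of a phase is the set of solutes

$$S(x)=\{i\ge1:\ x_i\ge L^{-10}\}.$$

The amount of solute in the core of phase $c$ is $w_c\sum_{i\in S(x^c)}x_i^c$. Let $P_{\min}(\sigma)$ be the least number of phases in a metastable state. We have just seen that $P_{\min}=1$ for $\sigma\le(1-\omega)\sigma_{\rm sp}$.

**Theorem 1.** *W.h.p. the following holds for all $\sigma\ge(1+\omega)\sigma_{\rm sp}$ simultaneously. In every metastable state, all but a fraction $O(L^{-1/4})$ of the solute lies in cores with at most $(2+o(1))L/\ell$ members. Moreover,*

$$P_{\min}(\sigma)=\Big(\frac12+o(1)\Big)\frac{N\log\log N}{\log N}. \tag{6}$$

Appendix B proves the statement about cores and the lower bound in (6). The upper bound follows from Theorem 2 below by letting $\kappa$ approach $2$.

The mechanism is as follows. Beyond the spinodal, no stable phase can hold the amount $\phi$ of solute in dispersed form, so some dense phases must appear. Each solute is scarce, so these dense phases are numerous. A typical solute then finds one of them far more attractive than the solvent, and the dispersed material is absorbed almost completely.

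The constant in (6) comes from a balance of three factors. There are roughly $N^k$ candidate cores of size $k$. A core must bind its own members more strongly than it binds outsiders, which costs a factor $N^{-k/2}$ in probability. It must also be stable against internal demixing, which costs roughly $L^{-k^2/4}$. The product crosses one at $k=2L/\ell$.

## IV. Number of metastable states

Every diverging core size below this limit is realized, and in very many ways. The construction also works far below the spinodal.

**Theorem 2.** *Let $k=k(N)\to\infty$ with $k\ell/L\to\kappa\in[0,2)$. W.h.p. there are at least $N^{((2-\kappa)/4-o(1))N}$ partitions of the solutes into blocks of sizes $k-1$, $k$ and $k+1$ with the following property. For every $\sigma\ge L$ there is a metastable state made of one nearly pure solvent phase and one phase for each block. Each block is the core of its phase and fills a fraction $1-o(1)$ of it.*

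The proof is in Appendix C. For one interaction matrix and one overall composition, the number of phases can thus be as small as (6), or as large as $N/k$ with $k$ diverging arbitrarily slowly.

For a matching upper bound, we disregard differences that involve little material. Call two states *$\delta$-alike* if, in each of them, all but a fraction $\delta$ of the solute lies in cores that also occur, as sets, in the other. Let $\mathcal N_\delta(\kappa)$ be the largest size of a family of metastable states, no two $\delta$-alike, each with at most $N\ell/(\kappa L)$ phases.

**Theorem 3.** *Fix $\kappa\in[1,2)$ and $\delta\in(0,1)$. W.h.p., for all $\sigma\ge(1+\omega)\sigma_{\rm sp}$,*

$$\frac{2-\kappa}{4}-\delta-o(1)\ \le\ \frac{\log\mathcal N_\delta(\kappa)}{N\log N}\ \le\ \frac{2-\kappa}{4}+o(1).$$

The proof is in Appendix D. The logarithm of the number of states has order $N\log N$, rather than the order $N$ familiar from mean-field spin glasses. Its coefficient tends to zero as the number of phases approaches $P_{\min}$.

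## V. Comparison with equilibrium and linear stability

### A. Equilibrium states

Equilibrium states minimize the free energy subject to (2).

**Proposition 4.** *There are constants $c,C>0$, depending only on $\phi$, such that w.h.p. the following holds. For $\sigma\le c\sqrt L$, the homogeneous state is the unique equilibrium. For $\sigma\ge C\sqrt L$, every equilibrium has at least $cN$ phases.*

The proof is in Appendix E. In particular, none of the states in Theorem 2 is an equilibrium.

### B. Unstable modes

Let $n_{\rm u}$ be the number of negative eigenvalues of the homogeneous Hessian. Simulations at small $N$ suggest that a quench ends with about $n_{\rm u}+1$ phases [5]. For one class of interactions, this holds as an inequality.

**Proposition 5.** *Let $J$ in (1) be any positive semidefinite matrix of solute affinities, and let $N$ and the positive overall composition be arbitrary. Then every metastable state has $P\ge n_{\rm u}+1$.*

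*Proof.* In solute coordinates the Hessian is $\Gamma(x)^{-1}-J$, where $\Gamma_{ij}(x)=x_i\delta_{ij}-x_ix_j$. It has as many negative eigenvalues as $J^{1/2}\Gamma(x)J^{1/2}$ has eigenvalues above one. Hence $J^{1/2}\Gamma(x^c)J^{1/2}\preceq I$ for each phase. Now

$$\Gamma(\bar x)=\sum_cw_c\Gamma(x^c)+\sum_cw_c(x^c-\bar x)(x^c-\bar x)^{\top},$$

and the last sum has rank at most $P-1$. So $J^{1/2}\Gamma(\bar x)J^{1/2}$ has at most $P-1$ eigenvalues above one. ∎

For Gaussian affinities, the rule fails in both directions at large $N$. The semicircle law holds with an error that is a negative power of $N$ [11,16]. By (5), $n_{\rm u}$ therefore has order $Nt^{3/2}$ at $\sigma=(1+t)\sigma_{\rm sp}$, for $\omega\le t\le1$.

At $t=1$, Theorem 1 gives metastable states with $P/n_{\rm u}\to0$. At $t=\omega$, $n_{\rm u}$ has order $NL^{-9/8}$, so *every* metastable state has $P/n_{\rm u}\to\infty$.

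## VI. Discussion

### A. Summary

Beyond its spinodal, an equimolar Gaussian mixture condenses almost completely into phases with small cores. We have found the least number of phases, and the leading exponent of the number of states with up to twice that many phases.

### B. Relation to prior theoretical studies

References [1–3] analyze the stability of a given homogeneous composition. The compositions of coexisting phases depend on the disorder, so we need estimates that hold uniformly over compositions and chemical potentials. Reference [8] studies the Hessians of numerically computed coexisting phases.

References [4,7] stress that equilibrium demixing can precede the spinodal. For a closely related model, Ref. [7] tentatively proposes that the equilibrium value of $P/N$ depends on $\sigma\sqrt N/\log N$. Proposition 4 excludes this scaling at large $N$ in the present model.

The tendency of liquids to localize on few components was identified in Ref. [10], with a zero-temperature argument for positive definite affinities. The sparsity of individual local maxima of random quadratic forms on a simplex has been studied in population genetics [12,13]. Our problem differs in that the phases share $N$ adjustable chemical potentials and must together account for every component.

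Several techniques are borrowed. Covering a random graph greedily by cliques goes back to Bollobás [14]. The comparison with a planted distribution follows the idea of Ref. [15], and the spectral concentration argument is that of Ref. [16].

### C. Extensions and limitations

The results are asymptotic and converge slowly, so they are not numerical predictions for a few dozen components. We have not treated unequal abundances, self-interactions, non-Gaussian affinities or interfaces. For $\kappa<1$ we give only a lower bound on the number of states. We also do not determine which state a quench selects.

### D. Perspective

The designed liquids of Ref. [9] can demix into two metastable phases, each enriched in half of the components. Theorem 1 shows that a Gaussian mixture beyond its spinodal has no comparable state. Within this class of models, such organization requires ingredients beyond independent random pair affinities.

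---

## APPENDICES

Throughout, $N$ is large, and $c,C$ are positive constants that may depend on $\phi$ and change between occurrences. We write $|v|$, $|v|_1$ and $|v|_\infty$ for the Euclidean, sum and maximum norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The principal submatrix of $G$ on a set $A$ of solutes is $G_A$.

## Appendix A: Uniform estimates for Gaussian matrices

We use two standard facts [16,17]. A $\lambda$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\lambda^2}$. If $g$ is 1-Lipschitz and $X,Y$ are symmetric $n\times n$ matrices, then $|\operatorname{tr}g(X)-\operatorname{tr}g(Y)|\le\sqrt n\,\|X-Y\|_F$.

**Lemma 1.** *Let $K=\lceil C_0L\rceil$, with $C_0$ a large constant. W.h.p.:*

*(a) $\|G\|\le3\sqrt N$, $\max|G_{ij}|\le3\sqrt L$, and $\|G_A\|\le C\sqrt{|A|\log(eN/|A|)}$ for all nonempty $A$.*

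*(b) If $|A|\ge K$, the second largest eigenvalue of $G_A$ is at least $\sqrt{|A|}$.*

*(c) For every unit vector $v$ supported on at most $2K$ solutes and every real $a$, at most $N^{0.9}$ solutes satisfy $|(Gv)_i-a|\le N^{-1/5}$.*

*Proof.* Part (a) follows from the standard bounds on $\mathbb E\|G_A\|$, concentration and union bounds.

For (b), let $m=|A|$ and $g(s)=\min\{1,(s-1)_+\}$. The function $\operatorname{tr}g(G_A/\sqrt m)$ is $\sqrt2$-Lipschitz in the entries, and its mean is at least $cm$ by the semicircle law. If (b) fails for $A$, this function is at most one, which has probability at most $e^{-cm^2}$. Sum over the at most $N^m$ sets of each size $m\ge K$.

For (c), fix $v$ and $a$. Outside the support of $v$, the $(Gv)_i$ are independent standard Gaussians. The probability that $N^{0.9}/2$ of them lie within $2N^{-1/5}$ of $a$ is at most $e^{-N^{0.8}}$. By (a), it suffices to consider a net of mesh $1/N$ in $v$ and in $|a|\le4\sqrt N$. This net has $e^{O(L^2)}$ points. ∎

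The next lemma shows that uneven concentrations cannot delay the spinodal.

**Lemma 2.** *W.h.p. the following holds for all $a\in[0,L]^N$ whose entries are multiples of $1/L$ and have mean $\rho\ge\phi(1-\omega/3)$. The matrix $W_{ij}=\sqrt{a_ia_j/N}\,G_{ij}$ has at least two eigenvalues larger than $t=2\phi/(1+\omega)$.*

*Proof.* Fix $a$ and set $m=\lfloor L^{4/5}\rfloor$, so that $L^{m}=N^{o(1)}$. Expand $\mathbb E\operatorname{tr}W^{2m}$ over closed walks. Every term is nonnegative, so we may keep only the walks that traverse each edge of an $m$-edge tree twice. Their shapes are counted by the Catalan number, which is at least $c\,4^m m^{-3/2}$.

Such a walk visits a vertex of degree $d$ exactly $d$ times, and the mean of $a_i^d$ is at least $\rho^d$. Each shape therefore contributes at least $N\rho^{2m}-O(m^2L^{2m})$, where the error removes labelings with a repeated index.

Since $2\rho\ge t(1+\omega/2)$ and $m\omega\gg\log m$,

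$$\mathbb E\operatorname{tr}W^{2m}\ge N(2\rho)^{2m}/m^2\ge2Nt^{2m}.$$

Let $g(s)=\min\{1,(s-t)_+\}$. For $|s|\le3L$,

$$s^{2m}\le t^{2m}+2m(3L)^{2m}\,[g(s)+g(-s)].$$

The event $\|W\|>3L$ has probability at most $e^{-cN}$, and contributes $o(1)$ to the moment by Cauchy–Schwarz. As $W$ and $-W$ have the same law, we obtain $\mathbb E\operatorname{tr}g(W)\ge N^{1-o(1)}$.

The function $\operatorname{tr}g(W)$ is $\sqrt2L$-Lipschitz. It thus exceeds one, which forces two eigenvalues above $t$, except with probability $\exp(-N^{2-o(1)})$. There are only $e^{O(N\ell)}$ choices of $a$. ∎

The next two lemmas compare the cohesion of a core with its attraction for outsiders.

**Lemma 3.** *W.h.p., every $u\ge0$ supported on at most $K$ solutes, with $|u|_1\le1$, satisfies*

$$\tfrac12\,u\cdot Gu\le|u|\,\big(\sqrt{2L}-cL^{1/6}\big).$$

*Proof.* By scaling, assume $|u|_1=1$, so that $|u|\ge K^{-1/2}$. Rounding the entries down to multiples of $L^{-5}$ changes $u\cdot Gu$ by $O(L^{-3})$. It therefore suffices to treat such grid vectors with $\frac12\le|u|_1\le1$.

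List the support as $i_1,i_2,\dots$, with weights $u_1\ge u_2\ge\cdots$. Set $Z_1=0$ and

$$r_j^2=\sum_{l<j}u_l^2,\qquad Z_j=\frac1{r_j}\sum_{l<j}G_{i_ji_l}u_l\quad(j\ge2).$$

For fixed indices and weights, $Z_2,Z_3,\dots$ are independent standard Gaussians. The first $m$ variables depend only on the first $m$ indices and weights, for which there are at most $(NL^5)^m$ choices.

Put $T^2=2L+20\ell$. The bound $\mathbb P(\chi_m^2\ge mT^2)\le(T^2e^{1-T^2})^{m/2}$ shows that w.h.p. $\sum_{j\le m}Z_j^2\le mT^2$ for all $m$ and all choices. Summation by parts then gives $\sum_ju_jZ_j^2\le T^2$. By Cauchy–Schwarz,

$$\tfrac12u\cdot Gu=\sum_ju_jr_jZ_j\le T\Big(\sum_ju_jr_j^2\Big)^{1/2}\le T\,(|u|^2-\Delta)^{1/2},$$

where $\Delta=\sum_lu_l^2s_l$ and $s_l=u_1+\dots+u_l$.

Since $s_l\ge(u_1^2+\dots+u_l^2)^{1/2}$, comparison with an integral gives $\Delta\ge\frac23|u|^3$. The indices with $s_l\ge\frac14$ carry weight at least $\frac14$, so also $\Delta\ge1/(64K)$. A weighted geometric mean of these two bounds gives $\Delta\ge cK^{-1/3}|u|^2$. As $T=\sqrt{2L}+o(1)$, the claim follows. ∎

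**Lemma 4.** *Let $r=\lceil NL^{-30}\rceil$ and $M=\lceil NL^{-40}\rceil$. W.h.p. the following holds for every set $R$ of $r$ solutes and every family of $M$ unit vectors with disjoint supports, each of at most $K$ solutes. Some vector $v$ in the family satisfies $(Gv)_i\ge\sqrt{2L}-1$ for at least $L^{10}$ indices $i\in R$.*

*Proof.* Fix $R$ and the family. At least $r/2$ indices of $R$ lie outside all the supports. Over these indices and all the vectors, the $(Gv)_i$ are independent standard Gaussians. Each exceeds $\sqrt{2L}-\frac12$ with probability at least $e^{\sqrt L/2}/N$.

The number of exceedances is binomial, with mean at least $Ne^{\sqrt L/3}$. It is below $ML^{10}$ with probability at most $\exp(-Ne^{\sqrt L/4})$. Take a union bound over $R$ and over a net of mesh $1/N$ for the vectors. This involves $2^Ne^{O(MKL)}\le3^N$ cases, and Lemma 1(a) controls the net error. ∎

Call a set $S$ of $k<K$ solutes *admissible* if

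1. $v\cdot Gv\le|v|^2$ for all $v$ supported on $S$ with zero sum, and
2. $\|G_S\|_F^2\ge2kL(1-L^{-1/5})$.

**Lemma 5.** *Let $\psi(s)=s/2-s^2/4$. W.h.p. every admissible set has at most $(2+o(1))L/\ell$ members. Uniformly in $k\le3L/\ell$, the number of admissible sets of size $k$ is at most*

$$\exp\Big[\frac{L^2}{\ell}\big(\psi(k\ell/L)+o(1)\big)\Big].$$

*Proof.* For $k<L/\ell^2$, the trivial bound $N^k$ suffices. Let $L/\ell^2\le k<K$.

We first bound the nuclear norm $\|G_S\|_*$, the sum of the absolute eigenvalues. Let $Q$ project onto zero-sum vectors on $S$. By condition 1, the eigenvalues of $QG_SQ$ are at most one. Since $G_S$ has zero diagonal, their sum is at least $-\|G_S\|$. The difference $G_S-QG_SQ$ has rank at most two and norm at most $2\|G_S\|$. By Lemma 1(a),

$$\|G_S\|_*\le2k+5\|G_S\|\le C\sqrt{kL}.$$

Let $\mathcal B\subset\mathbb R^d$, with $d=\binom k2$, be the convex body of zero-diagonal symmetric matrices with nuclear norm at most $C\sqrt{kL}$. Urysohn's inequality [18] states that a convex body has at most the volume of a ball with the same mean width. For a standard Gaussian vector $\xi\in\mathbb R^d$, it gives

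$$\operatorname{vol}(\mathcal B)^{1/d}\le\frac Cd\,\mathbb E\sup_{X\in\mathcal B}\xi\cdot X\le\frac{C}{d}\sqrt{kL}\,\sqrt k\le\frac{C\sqrt L}{k}=L^{-1/2+o(1)}.$$

The second inequality uses the duality of the nuclear and operator norms.

Under condition 2, the Gaussian density of $G_S$ is at most $e^{-\|G_S\|_F^2/4}\le N^{-(1-o(1))k/2}$. The expected number of $k$-sets that satisfy condition 2 and have $G_S\in\mathcal B$ is thus at most

$$\exp\big[(1+o(1))\,kL/2-(1-o(1))\,k^2\ell/4\big].$$

By Markov's inequality, w.h.p. the actual number is at most $N$ times this for every $k$. The extra factor is absorbed in the $o(1)$ terms. For any fixed $\varepsilon>0$, the bound is below one when $k\ge(2+\varepsilon)L/\ell$. ∎

## Appendix B: Structure of metastable states

Assume the conclusions of Lemmas 1–5, and let $\sigma\ge(1+\omega)\sigma_{\rm sp}\ge\sqrt N/2$. Consider any state satisfying (2)–(4). The rest of the argument is deterministic. By (2), for each solute $i$ and each $s>0$,

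$$\sum_{c:\ x_i^c\ge s}w_c\le\frac1{Ns}. \tag{B1}$$

**Step 1: decomposition of a phase.** Rank the solute fractions of a phase as $x_{(1)}\ge x_{(2)}\ge\cdots$. For $m\ge K$, Lemma 1(b) gives a zero-sum unit vector $v$ on the top $m$ solutes with $v\cdot Gv\ge\sqrt m$. By (4),

$$x_{(m)}\le\frac1{\sigma\sqrt m}\le\frac2{\sqrt{Nm}}\qquad(m\ge K). \tag{B2}$$

In particular, the core $S$ has fewer than $K$ members.

Split the solute part of $x$ as $u+y+z$. Here $u$ is its restriction to the core, the *tail* $z$ consists of the entries of rank above $K$, and $y$ is the remainder. Then $|y|_1=O(L^{-9})$ and $|z|\le2\sqrt{L/N}$. Any $n$ entries of $z$ sum to at most $4\sqrt{n/N}$. Lemma 1(a) gives

$$|Gy|_\infty=O(L^{-8}),\quad|Gz|\le6\sqrt L,\quad z\cdot Gz=O(L/\sqrt N),\quad|(Gz)_S|\le C. \tag{B3}$$

For the last bound, split $z$ into the ranks $(m,2m]$ with $m=2^jK<N$. Each piece has norm at most $2/\sqrt N$, so it contributes at most $C\sqrt{(m/N)\log(eN/m)}$. These contributions have a bounded sum.

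**Step 2: dense phases exist.** We claim that every phase has $|z|_1\le\phi(1-\omega/4)$. Otherwise, let $a_i$ be $\min\{Nz_i,L\}$ rounded down to a multiple of $1/L$. By (B2), the truncation lowers the mean by at most $8/L$, and the rounding lowers it by at most $1/L$. So Lemma 2 applies to $a$.

In the span of the top two eigenvectors of $W$, choose a unit vector $q$ such that $v_i=\sqrt{a_i}\,q_i$ has zero sum. Since $a_i\le Nx_i$,

$$\sigma\,v\cdot Gv>\sigma\sqrt N\,t\ge N\ge\sum_i v_i^2/x_i .$$

This contradicts (4) and proves the claim.

Call a phase *dense* if $|u|_1\ge1/L$, which implies $|u|\ge L^{-2}$. By the claim and (2), $\sum_cw_c|u^c|_1\ge\phi\omega/4-O(L^{-9})$. Hence the dense phases have total volume at least $1/L$.

**Step 3: most chemical potentials are low.** Let $R$ consist of $r$ solutes with the largest $\nu_i$, and let $\nu_*=\min_{i\in R}\nu_i$. Call a dense phase *regular* if

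- $(Gu)_i\ge|u|(\sqrt{2L}-1)$ for at least $L^{10}$ indices $i\in R$, and
- its core is disjoint from $R$.

Among the dense phases that violate the first condition, take a maximal family with disjoint cores. By Lemma 4, it has fewer than $M$ members. The cores of all irregular dense phases therefore meet one set of at most $MK+r\le2r$ solutes. By (B1), these phases have total volume $O(L^{-20})$. In particular, a regular phase exists.

Consider any regular phase. By (B3), at most $36L^5$ indices have $|(Gz)_i|>L^{-2}$. So some $i\in R$ has $(Gx)_i\ge|u|(\sqrt{2L}-3)$. Since $\log x_i\le0$ and $\nu_i\ge\nu_*$, Eq. (3) gives

$$\tfrac12\,x\cdot Gx-\nu_*/\sigma\ge|u|(\sqrt{2L}-3). \tag{B4}$$

A member $j$ of the core has $\nu_j\le\nu_*$ and $\log x_j\ge-10\ell$. Using (3) again,

$$(Gx)_j\ge|u|(\sqrt{2L}-4)\qquad(j\in S). \tag{B5}$$

On the other hand, Lemma 3 and (B3) give $\frac12x\cdot Gx\le|u|(\sqrt{2L}-cL^{1/6}+C)$. Comparison with (B4) yields

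$$\nu_i\le\nu_*\le-\sigma L^{-2}\qquad\text{for every solute } i\notin R. \tag{B6}$$

**Step 4: tails carry little solute.** Call a phase *diffuse* if $|z|_1\ge1/L$. By Step 1, at least $N/(64L^2)$ of its tail entries exceed $N^{-2}$. Remove from these indices the set $R$ and the at most $36L\sqrt N$ indices with $|(Gz)_i|>N^{-1/4}$. This leaves a set $F$ with $|F|\ge N/L^3$. With $h=u+y$, Eq. (3) gives

$$(Gh)_i-\tfrac12\,x\cdot Gx+\nu_i/\sigma=O(N^{-1/4})\qquad(i\in F). \tag{B7}$$

If $|h|<L^{-4}$, then both $|Gh|_\infty$ and $x\cdot Gx$ are $O(L^{-3})$, and (B7) contradicts (B6). Hence $|h|\ge L^{-4}$, so $h$ has an entry of size at least $2L^{-5}$.

Suppose that two diffuse phases have $|F\cap F'|>N^{0.9}$. Subtracting their equations (B7) shows that $G(h-h')$ is constant on the intersection up to $O(N^{-1/4})$. Lemma 1(c) then forces $|h-h'|\le N^{-1/25}$.

Take a maximal family of diffuse phases whose sets $F$ have pairwise intersections of size at most $N^{0.9}$. By inclusion–exclusion, it has at most $2L^3$ members. The vector $h$ of any diffuse phase is within $N^{-1/25}$ of that of a member. Every diffuse phase therefore contains, at fraction at least $L^{-5}$, one of at most $2L^3$ specified solutes. By (B1), the diffuse phases have total volume at most $2L^8/N$. Thus $\sum_cw_c|z^c|_1\le2/L$.

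**Step 5: the cores are admissible.** By Steps 1, 3 and 4, all but $O(L^{-1/4})$ of the solute lies in cores of regular phases with $|u|_1\ge L^{-1/4}$. Consider such a core $S$, of size $k$.

Condition 1 follows from (4), since $\sigma\ge L^{10}$. By (B3) and (B5),

$$|G_Su|\ge\sqrt k\,|u|(\sqrt{2L}-4)-C.$$

As $\sqrt k\,|u|\ge|u|_1\ge L^{-1/4}$, we obtain $\|G_S\|_F\ge\sqrt k\,(\sqrt{2L}-CL^{1/4})$. This implies condition 2.

Lemma 5 now bounds the size of these cores by $(2+o(1))L/\ell$. Each solute has total amount $\phi/N$, so the cores must together cover $(1-o(1))N$ solutes. This gives the lower bound in (6). ∎

## Appendix C: Construction of metastable states

Fix $\varepsilon\in(0,1/10)$ so small that $(1+3\varepsilon)^2/2+\kappa/4<1-3\varepsilon$. Define

$$\tau=\sqrt{2L/k},\qquad b_1=(1+2\varepsilon)\tau,\qquad b_2=(1+3\varepsilon)\tau,\qquad\eta=L^{-1/2}.$$

Note that $\tau\to\infty$. For a *level* $b\in\{b_1,b_2\}$, join two solutes when $G_{ij}\in[b,b+\eta]$. The edge probability $p$ of this random graph satisfies

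$$\log(1/p)=b^2/2+\ell/2+O(1).$$

Hence $p=N^{-o(1)}$, and $np^{(k-1)/2}\ge N^{\varepsilon}$ whenever $n\ge N^{1-\varepsilon}$.

Let $\bar b$ be the mean of a standard Gaussian conditioned to lie in $[b,b+\eta]$. A $k$-clique $B$ of this graph is *good* if

$$\|G_B-\bar b(\mathbf 1\mathbf 1^\top-I)\|\le\tau/2, \tag{C1}$$

$$\frac1k\sum_{j\in B}G_{ij}\le(1+\varepsilon)\tau\qquad\text{for all } i\notin B. \tag{C2}$$

### 1. An almost complete cover

Given a fixed set $V$ of solutes, remove uniformly chosen $k$-cliques from it, one at a time, until fewer than $N^{1-\varepsilon}$ solutes remain.

**Lemma 6.** *With probability at least $1-e^{-\sqrt N}$, this procedure can be completed, and its good cliques cover all but $4kN^{1-\varepsilon}$ solutes of $V$.*

*Proof.* A fixed set of $n\ge N^{1-\varepsilon}$ solutes contains a number $X$ of cliques with mean $\mu_n=\binom nkp^{\binom k2}$. Janson's inequality [19, Theorem 2.14] gives

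$$\mathbb P\big(X\le(1-s)\mu_n\big)\le\exp\big(-s^2\mu_n^2/2\bar\Delta\big),$$

where $\bar\Delta$ is the expected number of ordered pairs of cliques, possibly equal, that share an edge. Here

$$\bar\Delta/\mu_n^2\le\sum_{j=2}^k(k^2/n)^jp^{-\binom j2}\le N^{-2+2\varepsilon+o(1)}.$$

Indeed, the terms are log-convex in $j$, so the largest has $j=2$ or $j=k$, and the latter is at most $(k^2N^{-\varepsilon})^k$.

Take $s=N^{-1/4}$. Outside an event of probability $2^N\exp(-N^{5/4})$, every set of size $n\ge N^{1-\varepsilon}$ contains at least $(1-s)\mu_n$ cliques. Call the good event $\mathcal E$.

The sizes $n_1,n_2,\dots$ of the sets from which the procedure chooses are deterministic. Given $G\in\mathcal E$, any sequence of cliques has probability at most

$$e^{2N^{3/4}}\Big/\prod_t\mu_{n_t}. \tag{C3}$$

Compare this with the *planted* law. Under it, a sequence of disjoint $k$-sets in $V$ is chosen uniformly, and $G$ is then conditioned to make them cliques. By (C3), on $\mathcal E$ the joint law of $G$ and the sequence is at most $e^{2N^{3/4}}$ times the planted law.

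Under the planted law, the matrix in (C1) has independent centered entries above the diagonal, bounded by $\eta$. Its norm is at most $C\eta(\sqrt k+\sqrt L)=O(1)$, except with probability $4/N$ [17, Corollary 4.4.8]. The entries in (C2) are unconditioned, so (C2) fails with probability at most $N^{1-(1+\varepsilon)^2}\le N^{-2\varepsilon}$.

Distinguish three kinds of failure: of (C1), of (C2) through a solute in a later clique, and of (C2) through any other solute. For each kind, different cliques involve disjoint entries of $G$ and so fail independently. The probability of $N^{1-\varepsilon}$ failures of one kind is therefore at most $\exp(-N^{1-\varepsilon})$. Multiplying by $3e^{2N^{3/4}}$ and adding $\mathbb P(\mathcal E^c)$ proves the lemma. ∎

### 2. Completing the partition

Apply Lemma 6 at level $b_1$ to all solutes, and keep the good cliques. At most $4kN^{1-\varepsilon}$ solutes are left over.

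W.h.p. every solute $v$ has $N^{1-o(1)}$ neighbors at level $b_2$. Condition on the row of $v$, and apply Lemma 6 to these neighbors, in the matrix with $v$ deleted. By a union bound, w.h.p. the neighborhood of every $v$ contains $N^{1-o(1)}$ disjoint level-$b_2$ cliques that satisfy (C1), and satisfy (C2) for all outsiders other than $v$.

Treat the leftover solutes $v$ in turn. Choose one of these cliques $B$ that avoids all leftover solutes and all level-$b_1$ cliques touched so far. This is possible because only $O(k^3N^{1-\varepsilon})$ solutes are forbidden. Create the block $B\cup\{v\}$, and remove the members of $B$ from their former cliques.

The two intervals defining the levels are disjoint, so each former clique loses at most one member. We obtain a partition into blocks $B_c$ of sizes $k-1$, $k$ and $k+1$.

Removing a member does not increase the norm in (C1), and adding $v$ increases it by at most $\eta\sqrt k\le1$. Since $\bar b\ge\tau$, every block satisfies

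$$q\cdot Gq\le-|q|^2\qquad\text{for zero-sum } q \text{ supported on } B_c. \tag{C4}$$

Add the solvent block $B_0=\{0\}$. Let $c(i)$ denote the block of $i$, let $\hat x^c$ be uniform on $B_c$, and put

$$\Lambda_i(x)=(Gx)_i-\tfrac12\,x\cdot Gx.$$

Suppose that $B_c$ has level $b$. If $i$ is a present or former member of it, then $\Lambda_i(\hat x^c)=b/2+o(\tau)$. For every other $i$, (C2) gives

$$\Lambda_i(\hat x^c)\le(1+\varepsilon)\tau-b/2+o(\tau)\le\tau/2+o(\tau).$$

Here we used that one added or removed member changes an average by $O(\sqrt L/k)=o(\tau)$.

Former members have moved from level $b_1$ to level $b_2$. Also, $\Lambda_i(\hat x^0)=0$ for all $i$, and $\Lambda_0(\hat x^c)=-b/2+o(\tau)$. In all cases,

$$\Lambda_i(\hat x^{c(i)})-\Lambda_i(\hat x^c)\ge\varepsilon\tau/3\qquad(c\ne c(i)). \tag{C5}$$

### 3. Exact stationarity and stability

Let $\sigma\ge L$ and $\zeta=N^{-10}/\sigma$. Consider the compact convex set of nonnegative arrays $(m_{ic})$ with $\sum_cm_{ic}=\bar x_i$ and with $m_{ic}\le\zeta$ for $c\neq c(i)$.

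For such an array, set $w_c=\sum_im_{ic}$ and $x_i^c=m_{ic}/w_c$. Then (2) holds, $w_c\ge\phi/N$, and $|x^c-\hat x^c|_1\le N^{-6}$. Define a continuous map by

$$m'_{ic}=\bar x_i\,\frac{w_c\,e^{\sigma\Lambda_i(x^c)}}{\sum_dw_d\,e^{\sigma\Lambda_i(x^d)}}.$$

By (C5), for $c\ne c(i)$ we have $m'_{ic}\le(N/\phi)e^{-\sigma\varepsilon\tau/4}$. This is at most $\zeta$, because $\sigma\ge L$ and $\tau\to\infty$. The map thus preserves the set, and Brouwer's theorem gives a fixed point. It satisfies (3), with $e^{\nu_i}=\bar x_i/\sum_dw_de^{\sigma\Lambda_i(x^d)}$.

To check stability of phase $c$, write a zero-sum vector as $v=q+q'$. Here $q$ has zero sum and is supported on $B_c$, while $q'$ is constant on $B_c$. Let $\beta$ be the norm of $v$ outside $B_c$, so that $|q'|^2\le2N\beta^2$. By (C4) and $\|G\|\le3\sqrt N$,

$$v\cdot Gv\le-\tfrac12|q|^2+CN^2\beta^2.$$

Outside $B_c$ we have $x_i^c\le N\zeta/\phi$, so $\sum_iv_i^2/x_i^c\ge\phi\sigma N^9\beta^2$. Hence (4) holds strictly for $v\ne0$.

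The matrix with entries $\sum_{i\in B_d}x_i^c$ is strictly diagonally dominant, so the phases are linearly independent.

### 4. Number of partitions

W.h.p. over $G$, the level-$b_1$ procedure succeeds with conditional probability at least $\frac12$. For this procedure,

$$\log\prod_t\mu_{n_t}\ge NL\Big(1-\varepsilon-\frac{(1+2\varepsilon)^2}{2}-\frac\kappa4-o(1)\Big)\ge NL\Big(\frac{2-\kappa}4-4\varepsilon\Big).$$

By (C3), there are at least $\frac12e^{-2N^{3/4}}\prod_t\mu_{n_t}$ successful sequences.

Each final partition arises from at most $e^{o(NL)}$ of them. Indeed, a sequence is recovered by marking the unmodified blocks, regrouping the $o(N)$ other solutes, and ordering at most $N/k$ cliques. Since $\varepsilon$ can be arbitrarily small, Theorem 2 follows. ∎

## Appendix D: Counting metastable states

*Upper bound.* Let $P=\lfloor N\ell/(\kappa L)\rfloor$. By Appendix B, two states with the same family of admissible cores are $\delta$-alike when $N$ is large. It therefore suffices to count these families.

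Pad a family with empty sets to length $P$, and let $k_1,\dots,k_P$ be the sizes. The sets cover $(1-o(1))N$ solutes, so the mean of $k_c\ell/L$ is at least $\kappa-o(1)$. The function $\psi$ is concave and decreases on $[1,\infty)$. Hence

$$\sum_c\psi(k_c\ell/L)\le P\,(\psi(\kappa)+o(1)).$$

By Lemma 5, the number of families is at most

$$K^P\exp\Big[P\frac{L^2}{\ell}\big(\psi(\kappa)+o(1)\big)\Big]=\exp\Big[NL\Big(\frac{2-\kappa}4+o(1)\Big)\Big].$$

*Lower bound.* Apply Theorem 2 with a parameter $\kappa'\in(\kappa,2)$. The resulting states have at most $P$ phases. If two of them are $\delta$-alike, their partitions agree outside blocks that cover at most $(\delta+o(1))N$ solutes. Each state is thus $\delta$-alike to at most $2^NN^{(\delta+o(1))N}$ others. Select states greedily and let $\kappa'$ decrease to $\kappa$. ∎

## Appendix E: Equilibrium states

*Weak interactions.* For $v=x-\bar x$, the height of $f(x)$ above its tangent plane at $\bar x$ is $D-\frac\sigma2v\cdot Gv$, where

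$$D=\sum_i\big[x_i\log(x_i/\bar x_i)-v_i\big].$$

Each term of $D$ is at least $v_i^2/(2\max\{x_i,\bar x_i\})$. For a solute with $x_i>N^{-3/4}$, it is also at least $|v_i|L/5$.

Let $v''$ be the restriction of $v$ to these solutes, and $v'$ its restriction to the other solutes. Then $|v'|^2\le2N^{-3/4}D$ and $|v''|_1\le5D/L$. By Lemma 1(a),

$$v\cdot Gv\le3\sqrt N\,|v'|^2+12\sqrt L\,|v''|_1\le CD/\sqrt L.$$

For $\sigma\le c\sqrt L$, the graph of $f$ therefore lies strictly above the tangent plane away from $\bar x$. So the homogeneous state is the unique equilibrium.

*Strong interactions.* The graph of pairs with $G_{ij}\ge\sqrt L$ has edge probability $N^{-1/2+o(1)}$. W.h.p. it has a matching that misses at most one solute [19, Chapter 4]. Give each matched pair its own phase, and likewise the solvent and any unmatched solute. This state has free energy at most $-\phi\sigma\sqrt L/5$.

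Now consider any phase, and let $m=\lfloor1/\max_{i\ge1}x_i\rfloor$. Its solute part is a convex combination of vectors $\mathbf 1_A/m$ with $|A|\le m$. Lemma 1(a) then gives $x\cdot Gx\le C\sqrt{L/m}$. By (2), $\max_{i\ge1}x_i^c\le1/(Nw_c)$. Any state with $P$ phases therefore has free energy at least

$$-\log(N+1)-C\sigma\sqrt{L/N}\sum_c\sqrt{w_c}\ \ge\ -\log(N+1)-C\sigma\sqrt{LP/N}.$$

When $\sigma/\sqrt L$ exceeds a large constant, comparing the two bounds gives $P\ge cN$ at equilibrium. ∎
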